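# Heavy tails and outliers under nonignorable nonresponse: minimax rates for sparse modal regression and a threshold in instrument strength

Claude

*Autonomous unpublished manuscript*

**Abstract:** Weighted modal regression has been proposed for selecting variables in the presence of heavy tails and outliers when responses are missing under an exponential tilting model. We determine how robust any method can be in this problem. Our setting has a fixed number of relevant variables among $p\ge n$, one bounded valid instrument, binary remaining covariates, and a positive tilting parameter $\zeta$. The errors are centred by the modal equation at a fixed bandwidth and may be skewed and heteroscedastic. Let $L$ measure the strength of the instrument, let $M$ bound the error density, let $\gamma$ be the fraction of outliers, and put $N=\min(n/\log p,1/\gamma)$. If $\zeta L\le 2\log M-C_0$ and the errors have a bounded moment of order $\nu\ge1$, the minimax rate is $(\log N)^{-\nu}$, against $\sqrt{\log p/n}+\gamma$ with a known propensity score. The same rate governs screening and selection, and the lower bound holds even when $\zeta$ is known. If instead $\zeta L\ge2\log M+C_0\sqrt{\log M}$ throughout the parameter range, a new estimator attains $\sqrt{\log p/n}+\gamma$ with an unknown propensity score and no tail condition.

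**Keywords:** variable selection; nonignorable missing response; modal regression; minimax lower bound; heavy tails; contamination

## 1. Introduction

When the number $p$ of covariates far exceeds the sample size $n$, it is usual to screen them [1] and then fit a penalized regression [2]. Against heavy tails and outliers, one can use the Gaussian kernel loss of modal regression [3]. Its score vanishes at infinity, so remote observations are ignored.

For nonignorable nonresponse, Kim and Yu [4] introduced the exponential tilting model, and Wang et al. [5] and Shao and Wang [6] showed how an instrument identifies the response mechanism. Xiao and Shi [7] combined these ideas with screening and penalized modal regression. They present their procedure as robust to heavy tails and outliers, and simulate it with $t(3)$ and contaminated normal errors. Their theory, however, assumes a sub-Gaussian response and a polynomial rate for the estimated propensity score. This raises the question of whether such guarantees extend to heavy tails and outliers, for their procedure or any other.

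Several earlier results bear on this question. Li et al. [8] traced the instability of inverse probability weighting to the estimation of a moment generating function, and Bücker [9] studied the resulting effective sample size. Khan and Tamer [10] showed, in other inverse weighting problems, that rates depend on tail behaviour. Ma et al. [11] and Verchand et al. [12] obtained logarithmic rates for Gaussian data when part of the missingness mechanism is arbitrary. Song [13] found sharp rates in a Gaussian probit selection model. To our knowledge, no minimax result describes the effect of error tails or outliers when the tilting model is correct and a valid instrument is available.

This paper makes two contributions.

First, we find the minimax rate for a range of tail conditions when the instrument has limited strength. A respondent with outcome $y$ stands for about $e^{\zeta y}$ nonrespondents. The Gaussian kernel suppresses this weight in the regression equation, but nothing suppresses it in the equation that determines the propensity score. We construct a model in which a variable is active and the data are clean, yet the observed law is exactly that of a normal regression with a few outliers in which the variable is inactive. Placing a small mass far away is an old device [14]. The new point is that it can move a redescending regression functional by an exactly linear function.

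Second, we show that the obstruction disappears once the instrument passes a threshold, which we locate to first order. Above it, the modal equation alone determines the propensity score. The argument draws on identification at infinity [15, 16] and on identification through the nonlinearity of selection bias [17]. It uses only a fixed bounded range of the instrument and gives the parametric rate.

Section 2 describes the model and two estimators. Section 3 gives the assumptions and theorems, Section 4 gives examples, and Section 5 concludes. Proofs are in the Appendix.

## 2. Variable selection procedures

### 2.1. The model

We observe $n$ independent copies of $(\boldsymbol x,\delta,\delta Y)$, where

$$Y=m(\boldsymbol x)+\varepsilon,\qquad m(\boldsymbol x)=\beta_0+\sum_{j=1}^p\beta_jx_j,\qquad P(\delta=1\mid \boldsymbol x,Y)=\frac1{1+\psi(\boldsymbol x)e^{\zeta Y}}.\tag{2.1}$$

We measure $Y$ in units of the bandwidth. The modal score is then $\rho(v)=v\phi(v)$, with $\phi$ the standard normal density. Throughout, $Z\sim N(0,1)$.

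Fix $s\ge1$, $0<\zeta_-\le\zeta_+$ and $L\ge4+\zeta_+$. The parameter $\theta=(S,\boldsymbol\beta,\psi,\zeta)$ lies in the set $\Theta$ defined by the following conditions:

- $S\subseteq\{2,\dots,p\}$ and $|S|\le s$;
- $\beta_j=0$ for $j\notin S\cup\{0,1\}$, and $|\beta_0|+|\beta_1-L|+\sum_{j\ge2}|\beta_j|\le1$;
- $\psi$ is any function of $\boldsymbol x_S$ with $|\log\psi|\le1$, and $\zeta\in[\zeta_-,\zeta_+]$.

Thus $x_1$ is a valid instrument with coefficient about $L$. The variables entering the propensity score are unknown.

Outliers affect only recorded responses. Given $\boldsymbol x$ and $\delta=1$, the recorded value has its correct law with probability $1-\gamma$. Otherwise it has an arbitrary law, which may depend on $\boldsymbol x$. The data are *clean* if $\gamma=0$.

### 2.2. Two estimators

Divide $[-1,1]$ into $2\lceil L\rceil$ equal *slices*. A *cell* of $\theta$ is a set $G=\{x_1\in I,\ \boldsymbol x_J=\boldsymbol z\}$. Here $I$ is a slice, $[-1,-\frac12]$ or $[\frac12,1]$, and $S\subseteq J\subseteq\{2,\dots,p\}$ with $|J|\le2s$. Using the recorded responses, define

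$$U_G(\theta)=\frac1n\sum_{\boldsymbol x_i\in G}\delta_i\{1+\psi(\boldsymbol x_i)e^{\zeta Y_i}\}\rho\{Y_i-m(\boldsymbol x_i)\},\tag{2.2}$$

$$V_G(\theta)=\frac1n\sum_{\boldsymbol x_i\in G}\big\{\delta_i\psi(\boldsymbol x_i)e^{\zeta Y_i}I(Y_i\le\tau)-(1-\delta_i)\big\}.\tag{2.3}$$

These are the weighted modal equation and a truncated form of the calibration equation used in [6, 7].

The estimator $\hat\theta_U$ minimizes $\max_G|U_G(\theta)|$ over $\Theta$. It does not use the calibration equation.

The estimator $\hat\theta_V$ has the smallest $\zeta$ among all $\theta\in\Theta$ satisfying

$$\max_G\{|U_G(\theta)|+|V_G(\theta)|\}\le C_1r_V.$$

It is arbitrary if there is no such $\theta$. The quantities $\tau$, $r_V$ and $C_1$ are given in Theorem 2.

## 3. Theoretical properties

Fix $M\ge2$, $0<c_0\le1/40$, and a continuous nondecreasing function $W:[0,\infty)\to[1,\infty)$. Fix also a finite $B\ge1+EW(1+|Z|/2)$. We use the following assumptions.

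**C1:** The covariates are independent, $x_1$ is uniform on $[-1,1]$, and $x_2,\dots,x_p$ are uniform on $\{0,1\}$.

**C2:** Given $\boldsymbol x$, the error has a density bounded by $M$, and $u\,E\{\rho(\varepsilon+u)\mid\boldsymbol x\}\ge c_0u^2$ for $|u|\le2$.

**C3:** $E\{W(|\varepsilon|)\mid\boldsymbol x\}\le B$.

**C4:** Whenever $S\subseteq J\subseteq\{2,\dots,p\}$, $|J|\le2s$ and $\zeta_--\zeta\le\xi\le0$,

$$\big|E(e^{\xi Y}\mid\delta=0,x_1\le-\tfrac12,\boldsymbol x_J=\boldsymbol 0)-E(e^{\xi Y}\mid\delta=0,x_1\ge\tfrac12,\boldsymbol x_J=\boldsymbol 0)\big|\ge c_0|\xi|.$$

Assumption C2 implies $E\{\rho(\varepsilon)\mid\boldsymbol x\}=0$. It is a uniform version, at one bandwidth, of the centring and curvature conditions A5–A6 of [7]. This is the only centring we impose: the errors need not be symmetric, have mean zero, or be independent of $\boldsymbol x$. Assumption C4 says that the instrument is relevant, as in A4 of [7]. It is void when $\zeta_-=\zeta_+$.

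In Theorems 1–3, $n\to\infty$, $p\ge n$, $\log p=o(n)$ and $\gamma\to0$. Put $N=\min(n/\log p,1/\gamma)$, and define $t(\zeta)$ and $\omega(\zeta)$ by

$$W\{t(\zeta)\}e^{\zeta t(\zeta)}=N,\qquad \omega(\zeta)=1/W\{t(\zeta)\}.\tag{3.1}$$

Then $\omega(\zeta)=e^{\zeta t(\zeta)}/N\ge\gamma$. The constant $C_0$ below depends only on $\zeta_-,\zeta_+,c_0$. Other constants may depend on all the fixed quantities, but not on $n,p,\gamma$.

**Theorem 1.** *Fix $\zeta\in[\zeta_-,\zeta_+]$. Let $r=\sqrt{\log p/n}+\omega(\zeta)$ if*

$$\zeta L\le2\log M-C_0,\tag{3.2}$$

*and let $r=\sqrt{\log p/n}+\gamma$ otherwise. For large $n$ there are $b\ge cr$ and models $P_2,\dots,P_p$ with the following properties. Each satisfies C1–C4, has tilting parameter $\zeta$, and has outlier fraction at most $\gamma$. Under $P_j$ the only nonzero coefficients are $\beta_1=L$ and $\beta_j$, with $|\beta_j|=b$. Every selected set $\hat A$ with $|\hat A|\le\sqrt p$, and every estimator $\hat{\boldsymbol\beta}$, satisfy*

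$$\min_jP_j(j\in\hat A)\le2p^{-1/8},\qquad \min_jP_j(\|\hat{\boldsymbol\beta}-\boldsymbol\beta\|_\infty<b/2)\le2p^{-1/8}.$$

Theorem 1 limits screening as well as estimation. For $p\ge n^2$ it covers the list size $[n/\log n]$ used in [7].

**Theorem 2.** *Assume C1–C4. Suppose that $\inf_{t>0}W(t)/t>0$ and that $\log W$ is concave or convex. Take $\tau=t(\zeta_+)+L+1$, $r_V=\sqrt{\log p/n}+\omega(\zeta_+)$, and a sufficiently large constant $C_1$. For large $n$, with probability at least $1-2/p$,*

$$\|\hat{\boldsymbol\beta}_V-\boldsymbol\beta\|_1\le Cr_V.$$

For such $W$, Theorems 1 and 2 show that $r_V$ is the minimax rate when (3.2) holds at $\zeta_+$.

**Theorem 3.** *Assume only C1 and C2, and suppose that*

$$\zeta_-L\ge2\log M+C_0\sqrt{\log M}.\tag{3.3}$$

*With probability at least $1-1/p$,*

$$\|\hat{\boldsymbol\beta}_U-\boldsymbol\beta\|_1\le C\big(\sqrt{\log p/n}+\gamma\big).$$

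*The same bound holds without (3.3) if the minimization is restricted to the true $(\psi,\zeta)$.*

Under (3.3), this rate is optimal by Theorem 1. The estimator needs no knowledge of $\gamma$, $M$ or the tails. In Theorems 2 and 3, thresholding at the error bound recovers the active set exactly when all nonzero coefficients exceed twice that bound.

**Theorem 4.** *Assume (3.2). There is $\Delta_0>0$ such that, for every $\gamma\in(0,1)$ and $p\ge2$, two models satisfying C1, C2 and C4 have the following properties. The first has normal errors and $\beta_2=0$. The second has sub-Gaussian errors and $\beta_2=-\Delta_0$. Clean data from the second have exactly the law of data from the first with outlier fraction at most $\gamma$.*

Below the threshold, therefore, an estimator that is consistent in all such sub-Gaussian models has an asymptotic bias that does not vanish with the fraction of outliers.

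## 4. Examples

Solving (3.1) gives the following rates.

| Tail condition $W(t)$ | Order of $\omega(\zeta)$ |
|---|---|
| $(1+t)^\nu$, $\nu\ge1$ | $(\log N)^{-\nu}$ |
| $e^{at}$, $a>0$ | $N^{-a/(a+\zeta)}$ |
| $e^{at^2}$, $0<a<2$ | $N^{-1}\exp\{\zeta\sqrt{(\log N)/a}\}$ |

In the first row, the order does not depend on $\zeta$. The minimax rate is therefore $(\log N)^{-\nu}$ if $\zeta_-L\le2\log M-C_0$, and $\sqrt{\log p/n}+\gamma$ under (3.3). The change occurs at $\zeta_-L=(2+o(1))\log M$ as $M\to\infty$.

The second row shows how far the sub-Gaussian assumption can be relaxed under (3.2). For clean data and known $\zeta$, the rate $\sqrt{\log p/n}$ is attainable if and only if $a\ge\zeta$.

The third row shows that sub-Gaussian tails do not restore the usual $O(\gamma)$ effect of outliers. When $N=1/\gamma$, the loss is a factor $\exp\{\zeta\sqrt{\log(1/\gamma)/a}\}$.

## 5. Conclusions

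In the setting studied here, a robust loss does not by itself give robustness under nonignorable nonresponse. Below the threshold, not knowing the propensity score turns a parametric rate into a logarithmic one when only finitely many moments are bounded. Above it, the parametric rate is recovered from the modal equation alone.

These results concern uniform guarantees, so they do not contradict pointwise limit theorems under sub-Gaussian assumptions. They are proved for fixed sparsity, the design C1, a bounded parameter set, and a tilting parameter of known sign. The estimators search over subsets. We make no claim in the window between (3.2) and (3.3) beyond the general bounds of Theorems 1 and 2. The slow rates need not persist if the errors are known to be symmetric or independent of the covariates.

## Appendix: Proofs of theorems

Constants written $\bar c,\bar C$ depend only on $\zeta_-,\zeta_+,c_0$. In particular they do not depend on $L$ or $M$.

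For $0<\sigma\le\frac12$, put

$$k_\sigma(u)=E\rho(\sigma Z+u)=u(1+\sigma^2)^{-3/2}\phi\big(u/\sqrt{1+\sigma^2}\big).$$

The function $v^{-3/2}e^{-2/v}$ increases on $[1,\frac54]$, and $\phi(2)>\frac1{20}$. Hence

$$\tfrac1{20}\le k_\sigma(u)/u\le\tfrac25\qquad(0<|u|\le2).\tag{A.1}$$

So $N(0,\sigma^2)$ errors with $1/M\le\sigma\le\frac12$ satisfy C2 and C3.

**Lemma 1.** *Assume (3.2). There are positive constants $\eta_0,c_1,t_0,K_0$ with the following property. Let $0<\eta\le\eta_0$, $t\ge t_0$ and $\Delta=c_1\eta e^{-\zeta L}$. For each $m\in[-L,L]$ there are $\sigma\in[1/M,\frac12]$, $0\le\kappa\le K_0\eta e^{-\zeta t}$ and a sub-Gaussian variable $X$, with law depending measurably on $m$, such that:*

*(i) $X+\Delta$ satisfies C2, and it satisfies C3 if $\eta W(t)\le\frac12$.*

*(ii) The data observed from $Y=m+X$ with $\psi=1-\eta$ have the same law as those observed from $Y=m+\sigma Z$ with $\psi=1$, after each recorded response in the latter is replaced, with probability $\kappa$, by a draw from a suitable distribution.*

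**Proof.** Write

$$\pi(y)=\frac1{1+e^{\zeta y}},\qquad w=1-\pi,\qquad\tilde\pi(y)=\frac1{1+(1-\eta)e^{\zeta y}},$$

so that $\pi/\tilde\pi=1-\eta w$. Let $\varphi_\sigma$ be the density of $\sigma Z$, and let $q$ be the uniform density on $[t-2,t-1]$. For $\sigma\in[1/M,\frac12]$ define

$$\bar w=Ew(m+\sigma Z),\quad \chi=\frac{\int q(v)\tilde\pi(m+v)\,dv}{1-\bar w},\quad \lambda=\frac{\eta\bar w}{1-\chi(1-\eta\bar w)},\quad\kappa=\chi\lambda.$$

Take $\eta_0\le\frac1{16}$. Since $1-\bar w\ge e^{-\zeta L}/4$ and $\tilde\pi(y)\le2e^{-\zeta y}$, we have $\chi\le8e^{\zeta(2L+2-t)}$. For large $t_0$ this gives $\chi\le\frac12$, $\lambda\le2\eta$ and $\kappa\le\min(\eta,K_0\eta e^{-\zeta t})$. Let $X$ have density

$$g(v)=(1-\kappa)\varphi_\sigma(v)\{1-\eta w(m+v)\}+\lambda q(v).\tag{A.2}$$

The choice of $\lambda$ makes $\int g=1$. Moreover,

$$g(v)\tilde\pi(m+v)=(1-\kappa)\varphi_\sigma(v)\pi(m+v)+\lambda q(v)\tilde\pi(m+v),$$

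and the last term has mass $\kappa(1-\bar w)$. This proves (ii) for every $\sigma$.

We now choose $\sigma$ so that $\Psi(\sigma)=E\rho(X+\Delta)$ vanishes. Put

$$F(\sigma)=E\big[\rho(\sigma Z)\{w(m+\sigma Z)-w(m)\}\big].$$

The integrand is nonnegative, and $\zeta e^{-\zeta|y|}/4\le w'(y)\le\zeta/4$. Thus $F(\sigma)\le\zeta\sigma^2$ and $F(\frac12)\ge2c_1e^{-\zeta L}$, for some $c_1\in(0,1)$ depending only on $\zeta_\pm$. Since $|\rho'|\le\frac25$ and $E\rho(\sigma Z)=0$,

$$\Psi(\sigma)=(1-\kappa)\{k_\sigma(\Delta)-\eta F(\sigma)+e_1\}+e_2,\qquad |e_1|\le\tfrac25\eta\Delta,\quad0\le e_2\le2\eta\rho(t-2).$$

At $\sigma=\frac12$, (A.1) shows that the term in braces is at most $\Delta-2\Delta$. So $\Psi(\frac12)<0$ for large $t_0$, uniformly in $\eta$.

At $\sigma=1/M$, the term in braces is at least

$$\Delta/40-\eta\zeta M^{-2}=\eta\,(c_1e^{-\zeta L}/40-\zeta M^{-2}).$$

This is positive under (3.2) when $C_0$ is large. By continuity $\Psi$ has a root in $[1/M,\frac12]$. We take the smallest root, which is measurable in $m$.

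Finally, $g\le\frac25M+2\eta\le M$ and $\|g-\varphi_\sigma\|_1\le4\eta$. As $\rho'$ and $\rho''$ are bounded, the derivative of $u\mapsto E\rho(X+\Delta+u)$ differs from $k_\sigma'$ by at most $\bar C\eta$. Both functions vanish at zero, so (A.1) gives C2 when $\eta_0$ is small. The bound $g\le\varphi_\sigma+\lambda q$ shows that $X$ is sub-Gaussian and that

$$EW(|X+\Delta|)\le EW(1+|Z|/2)+2\eta W(t).$$

This proves (i). □

**Proof of Theorem 1.** Suppose that the sample laws $P_j$ have densities $\ell_j$ with respect to one law $P_*$, with $E_*\ell_j^2\le p^{1/4}$. The Cauchy–Schwarz and Jensen inequalities give

$$\frac1{p-1}\sum_{j\ge2}P_j(j\in\hat A)\le\Big(\frac{p^{1/4}E_*|\hat A|}{p-1}\Big)^{1/2}\le2p^{-1/8}.$$

The claim about estimators follows by letting $\hat A$ consist of an index $j\ge2$ that maximizes $|\hat\beta_j|$. It therefore suffices to construct such a family for each term of $r$. In all three families, $P_j$ has $S=\{j\}$.

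*The term $\omega(\zeta)$.* Apply Lemma 1 with $m=Lx_1$, $t=t(\zeta)$ and $\eta=c/W(t)$. Choose $c$ so small that $\eta\le\eta_0$, $\eta W(t)\le\frac12$ and $\kappa\le1/(8N)$. Let $P_0$ have $Y=Lx_1+\sigma Z$ and $\psi=1$.

Let $P_j$ agree with $P_0$ when $x_j=0$, and have $Y=Lx_1+X$ and $\psi=1-\eta$ when $x_j=1$. Its regression function is $Lx_1-\Delta x_j$, its error is $X+\Delta$ when $x_j=1$, and $\Delta\asymp\omega(\zeta)$.

Let $P_*$ be $P_0$ with the replacement in Lemma 1(ii) applied at every $\boldsymbol x$. The observed law under $P_j$ agrees with $P_*$ when $x_j=1$ and with $P_0$ when $x_j=0$.

If $N=n/\log p$, then $\ell_j\le\{1-1/(8N)\}^{-n}\le p^{1/4}$. If $N=1/\gamma$, add the same outliers to $P_j$ on $\{x_j=0\}$. Every $P_j$ then has the observed law $P_*$.

*The term $\sqrt{\log p/n}$.* Take $\psi=1$, errors $N(0,\frac14)$ and $\beta_j=b=\frac14\sqrt{\log p/n}$. Let $P_*$ have $b=0$. The complete-data likelihood ratio has second moment at most $e^{4nb^2}=p^{1/4}$. The observed data come from the complete data through a kernel common to all these models, so the bound persists.

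*The term $\gamma$.* We use the device of [18]. Take errors $N(0,\frac14)$, $\beta_j=b=c\gamma$ and $\psi=e^{-\zeta bx_j}$. The probability of response does not depend on $x_j$.

Given $x_1$, the respondents' densities $g_0,g_1$ at $x_j=0,1$ are translates by $b$, and $\int|g_0'|\le C$. Hence $\int\max(g_0,g_1)\le1+\gamma$ for small $c$. The density proportional to $\max(g_0,g_1)$ is then at least $(1-\gamma)g_0$ and at least $(1-\gamma)g_1$. So all the $P_j$ can be contaminated to the same law.

*Verification of C4.* On $\{\boldsymbol x_J=\boldsymbol 0\}$, every model above has $\psi=1$ and $Y=m+\sigma Z$, with $m=Lx_1$ and $\sigma\le\frac12$. By the mean value theorem,

$$\log E(e^{\xi Y}\mid\delta=0,\boldsymbol x)=\xi\mu,$$

where $\mu$ is the mean of a density proportional to $\varphi_\sigma(y-m)w(y)e^{\xi'y}$ for some $\xi'\in[\xi,0]$. Integration by parts gives $|\mu-m|\le\sigma^2\zeta_+$. Thus $\mu\le-1$ when $x_1\le-\frac12$, and $\mu\ge1$ when $x_1\ge\frac12$. The difference in C4 is at least $e^{|\xi|}-e^{-|\xi|}\ge2|\xi|$. □

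The upper bounds share two steps. The first is a deviation bound. On a cell, the summand in (2.2) depends on four bounded real parameters: the value of $\psi$, the value of $\zeta$, and the intercept and slope of $m$ in $x_1$. Because $\rho$ has Gaussian decay, the summand is bounded and Lipschitz in these parameters, uniformly in $(x_1,Y)$.

There are at most $Cp^{2s}$ cells. Apply Hoeffding's inequality on a parameter net of mesh $1/n$, and recall that $p\ge n$. With probability at least $1-1/p$,

$$\sup_{\tilde\theta,G}|U_G(\tilde\theta)-U_G^0(\tilde\theta)|\le C\big(\sqrt{\log p/n}+\gamma\big),\tag{A.3}$$

where $U^0_G$ is the expectation for clean data. At the true parameter, $U^0_G=0$.

For the second step, fix $\hat\theta\in\Theta$, put $J=S\cup\hat S$, and fix $\boldsymbol x_J=\boldsymbol z$. Then $\psi$ and $\hat\psi$ are constants, and $u=m-\hat m$ is an affine function of $x_1$ with $\|u\|:=\max|u|\le2$. Put

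$$\alpha=\log(\hat\psi/\psi),\qquad\xi=\hat\zeta-\zeta,\qquad d=|\alpha|+|\xi|,\qquad H(y)=\frac{1+\hat\psi e^{\hat\zeta y}}{1+\psi e^{\zeta y}}.$$

The clean conditional mean of the weighted score at $\hat\theta$ is

$$T(\boldsymbol x)=E\{H(m+\varepsilon)\rho(\varepsilon+u)\mid\boldsymbol x\}.$$

Let $T^*$ be the largest value of $|E(T\mid G)|$ over the slice cells with this $J$ and $\boldsymbol z$. Cell probabilities are bounded below, so $T^*\le C\max_G|U_G^0(\hat\theta)|$. Also, a bound on $\|u\|$ for all $\boldsymbol z$ bounds $\|\hat{\boldsymbol\beta}-\boldsymbol\beta\|_1$ up to a constant factor.

**Lemma 2.** *Under C1 and C2,*

$$\|u\|\le\bar CL\,(T^*+dLe^{-\zeta_-L}).\tag{A.4}$$

**Proof.** The mean value theorem gives

$$|H(y)-1|\le\bar Cd(1+|y|)(e^{\zeta_-y}+e^{\zeta_+y}).$$

On the three leftmost slices, $-L-1\le m\le-L+4\le0$. There, the Gaussian decay of $\rho$ gives

$$|T(\boldsymbol x)-E\{\rho(\varepsilon+u)\mid\boldsymbol x\}|\le\bar CdLe^{-\zeta_-L}.$$

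Let $u^*$ be the maximum of $|u|$ on these three slices. Since $u$ is affine, it has constant sign and modulus at least $u^*/3$ on the first or the third. Averaging over that slice and using C2 yields

$$c_0u^*/3\le T^*+\bar CdLe^{-\zeta_-L}.$$

Extrapolation to $[-1,1]$ gives $\|u\|\le\bar CLu^*$. □

**Proof of Theorem 2.** Write $t=t(\zeta_+)$ and $\omega=\omega(\zeta_+)$, so that $e^{\zeta_+t}=N\omega$. Consider cells with $J\supseteq S$, and candidates with $\tilde\zeta\le\zeta$. Without truncation or outliers, the mean of (2.3) is

$$V_G^0=P(G,\delta=0)\big\{(\tilde\psi/\psi)E(e^{(\tilde\zeta-\zeta)Y}\mid\delta=0,G)-1\big\}.\tag{A.5}$$

For $y\ge0$, the response probability times $e^{\tilde\zeta y}$ is at most $e$. Since $Y>\tau$ implies $\varepsilon>t$, truncation changes the mean by at most $C\omega$, by C3. The truncated summands are bounded by $CN\omega$, so outliers change the mean by at most $C\gamma N\omega\le C\omega$.

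The second moment of a summand is at most

$$C+CEe^{\zeta_+\min(|\varepsilon|,t)}+C\gamma N^2\omega^2\le C+C\sup_{0\le v\le t}\frac{e^{\zeta_+v}}{W(v)}+CN\omega^2.$$

If $\log W$ is concave, the supremum is attained at an endpoint. If $\log W$ is convex, the ratio is either nondecreasing or bounded on $[0,\infty)$. In both cases the second moment is at most $C(1+N\omega^2)$.

The summands are affine in $\tilde\psi$ and $Cn^2$-Lipschitz in $\tilde\zeta$. Apply Bernstein's inequality over all cells and a net of mesh $n^{-3}$ in $\tilde\zeta$. With probability at least $1-1/p$, uniformly over these cells and candidates,

$$|V_G-V_G^0|\le C\Big\{\omega+\sqrt{\frac{(1+N\omega^2)\log p}{n}}+\frac{N\omega\log p}n\Big\}\le Cr_V.\tag{A.6}$$

The last inequality uses $N\log p\le n$.

On the events (A.3) and (A.6), the true parameter is feasible if $C_1$ is large. So $\hat\theta=\hat\theta_V$ has $\xi\le0$, and (A.6) applies to it. Moreover $T^*\le Cr_V$.

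Assumption C2 gives $E\{\rho'(\varepsilon)\mid\boldsymbol x\}\ge c_0$. Since $\rho'(v)\le\frac25I(|v|\le1)$,

$$P(|\varepsilon|\le1\mid\boldsymbol x)\ge2c_0.\tag{A.7}$$

Hence $P(G,\delta=0)\ge c$. By (A.5), on every cell with $J=S\cup\hat S$,

$$e^{\alpha}E(e^{\xi Y}\mid\delta=0,G)=1+O(r_V).\tag{A.8}$$

The two cells in C4 share the same $\alpha$. Subtracting their equations gives $|\xi|\le Cr_V$.

For $y\ge0$ we have $|e^{\xi y}-1|\le|\xi|y$. For $y<0$, the nonresponse probability times $|e^{\xi y}-1|$ is at most $C|\xi||y|e^{\zeta_-y}\le C|\xi|$. Since $E(|\varepsilon|\mid\boldsymbol x)\le C$, the expectation in (A.8) equals $1+O(|\xi|)$. Therefore $|\alpha|\le Cr_V$ for every $\boldsymbol z$, and Lemma 2 completes the proof. □

**Proof of Theorem 3.** On the event (A.3), the minimizer $\hat\theta=\hat\theta_U$ has $T^*\le C(\sqrt{\log p/n}+\gamma)$. If $(\psi,\zeta)$ is known, then $d=0$ and Lemma 2 suffices. It remains to bound $d$ under (3.3), and we may assume $d>0$.

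Enlarging $M$ weakens C2. After increasing $C_0$, we may therefore assume that $M$ exceeds any given constant $\bar C$. Put $D=3\sqrt{\log M}$ and $D'=D+2$.

*Step 1.* We find $y_0$ with $|y_0|\le\bar CD$ such that $H'$ has constant sign and

$$|H'(y)|\ge de^{-\bar CD}\qquad(|y-y_0|\le D').\tag{A.9}$$

Let $\Lambda(v)=e^v/(1+e^v)$. Then

$$H'/H=\hat\zeta\Lambda(\hat\zeta y+\log\hat\psi)-\zeta\Lambda(\zeta y+\log\psi).$$

Also $|\log H(y)|\le\bar C(1+|y|)$. The mean value theorem gives

$$H'/H=\zeta\{\Lambda(\zeta y+\log\psi+\alpha)-\Lambda(\zeta y+\log\psi)\}+e_3,\qquad|e_3|\le\bar C|\xi|(1+|y|),\tag{A.10}$$

$$|H'/H-\xi|\le\bar Cd(1+y)e^{-\zeta_-y}\qquad(y\ge0).\tag{A.11}$$

The leading term in (A.10) has the sign of $\alpha$ and modulus at least $\bar c|\alpha|e^{-\zeta_+|y|}$.

If $|\xi|\le de^{-(\zeta_++1)D'}$, this term is at least twice $|e_3|$ in modulus on $[-D',D']$, and we take $y_0=0$. Otherwise take $y_0=\{1+(\zeta_++2)/\zeta_-\}D'$. Then (A.11) gives $|H'/H-\xi|\le|\xi|/2$ for $|y-y_0|\le D'$. In both cases (A.9) follows.

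*Step 2.* By (3.3), $|y_0|\le L-1$ when $C_0$ is large. So there is a slice on which $|m-y_0|\le2$. On this slice, using $E\{\rho(\varepsilon)\mid\boldsymbol x\}=0$,

$$\big|T(\boldsymbol x)-E[\{H(m+\varepsilon)-H(m)\}\rho(\varepsilon)\mid\boldsymbol x]\big|\le e^{\bar CD}\|u\|.$$

For $|\varepsilon|\le D$, the integrand has the sign of $H'$ and modulus at least $de^{-\bar CD}\varepsilon^2\phi(\varepsilon)$. By (A.7) and the density bound,

$$P\{c_0/(2M)\le|\varepsilon|\le1\mid\boldsymbol x\}\ge c_0.$$

This part of the expectation therefore has modulus at least $de^{-\bar CD}M^{-2}$, with the same sign throughout the slice.

For $|\varepsilon|>D$, we use $|H'(y)|\le de^{\bar C(1+|y|)}$, which follows from (A.10). The integrand is then at most

$$de^{\bar CD}e^{-D^2/2}=de^{\bar CD}M^{-9/2}$$

in modulus. For large $M$, this is less than half of the first part. Averaging over the slice gives

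$$d\le e^{\bar CD}M^2(T^*+\|u\|).\tag{A.12}$$

*Step 3.* Substituting (A.4) into (A.12) yields

$$d\le CT^*+\bar Ce^{\bar CD}M^2L^2e^{-\zeta_-L}\,d.$$

Under (3.3) with $C_0$ large, the coefficient of $d$ on the right is at most $\frac12$. Thus $d\le CT^*$, and (A.4) gives $\|u\|\le CT^*$ for every $\boldsymbol z$. □

**Proof of Theorem 4.** Apply Lemma 1 with $\eta=\eta_0$, and with $t\ge t_0$ so large that $K_0\eta_0e^{-\zeta t}\le\gamma$. Use the models $P_0$ and $P_2$ from the first construction in the proof of Theorem 1. They satisfy C1, C2 and C4 as shown there. Their coefficients differ by $\Delta_0=c_1\eta_0e^{-\zeta L}$, which does not depend on $\gamma$. By Lemma 1(ii), clean data from $P_2$ have the law of data from $P_0$ with recorded responses replaced with probability $\kappa x_2\le\gamma$. □
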